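# GMRES Convergence Under Perturbation: Counting Pseudoeigenvalues with Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must a bound for GMRES applied to $A+E$ use a polynomial that is small on an entire pseudospectrum of $A$? For $\|E\|\le\varepsilon<1/\|A^{-1}\|$, we show that it need not. The singular values of $zI-A$ define a measure on the pseudospectrum, and part of that set may be omitted at a cost determined by this measure, with no explicit dependence on the dimension $n$. The bounds of Sifuentes, Embree, and Morgan are the case in which nothing is omitted. The new bounds can be exponentially smaller, and can establish superlinear convergence when the pseudospectrum surrounds the origin. We also prove a converse for every nonsingular $A$ and every nonzero right-hand side. If $1\le k\le n-2$ and $(4k+2)\varepsilon<1/\|A^{-1}\|$, the measure determines the worst residual at step $k$ over complex perturbations, up to one iteration, factors polynomial in $n$ and $\|A\|/\varepsilon$, and a rescaling of $\varepsilon$ by a factor $O(k\sqrt n)$.

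**Key words.** GMRES, perturbation theory, pseudospectra, Green's function, superlinear convergence

**AMS subject classifications.** 65F10, 47A10, 47A55, 31A15

## 1. Introduction

One often understands the GMRES algorithm [15] for a model matrix $A$, such as an ideally preconditioned operator, but runs it on a nearby matrix $A+E$. Sifuentes, Embree, and Morgan [17, Thms. 2.1 and 2.3] bound the resulting residuals by the size of a polynomial on a pseudospectrum $\sigma_\delta(A)$ with $\delta>\|E\|$. A pseudospectrum shows where a perturbation can place an eigenvalue. It does not show how many eigenvalues can be placed there at once. A region that can hold only a few eigenvalues may therefore spoil the bounds while barely affecting the iteration.

How much should each part of a pseudospectrum count? We answer with a measure $\mu_\delta$ of total mass $n$, built from all the singular values of $zI-A$. We assume throughout that $\|E\|<1/\|A^{-1}\|$.

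Theorem 2.2 compares the perturbed and unperturbed iterations using a contour that need not enclose the pseudospectrum, or even the spectrum. It contains both theorems of [17]. Theorem 2.3, valid for $\delta<1/\|A^{-1}\|$, dispenses with the residual polynomial and has explicit constants. Section 3 shows that each theorem can improve exponentially on its predecessor. Theorem 4.3 gives a lower bound in terms of the same measure, for every linear system. This converse loses polynomial factors, and the perturbation that realizes it is complex and may depend on the iteration number.

The bounds of [17] have been specialized to low-rank modifications of the identity by Carr, de Sturler, and Embree [5]. Blechta [3] exploits decay in the singular values of the perturbation, assuming that the numerical range of the unperturbed matrix excludes the origin. We use only $\|E\|$. The solution of Crouzeix's conjecture (see [11] and the independent work cited there) has improved the constants in spectral set bounds [6], but those bounds still need a polynomial that is small on a set containing the spectrum.

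Our methods are closest to those of Hyvönen and Nevanlinna [10, 12], who treat the resolvent as a meromorphic function to obtain bounds that tolerate low-rank changes. The potential of $\mu_\delta$ is a rescaling of Nevanlinna's total logarithmic size. The use of Jensen's formula to count perturbed eigenvalues is well established [8], as is the removal of outliers by extra polynomial factors [4]. Beckermann and Kuijlaars [2] explained superlinear convergence for sequences of Hermitian matrices by balancing a Green's function against the eigenvalue distribution. Theorem 2.3 strikes a similar balance for a fixed, possibly nonnormal matrix, uniformly over a ball of perturbations.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $s_1(X)\ge\dots\ge s_n(X)$ for the singular values of $X$. Sums and products over the spectrum $\sigma(X)$ respect algebraic multiplicity. The set $\mathcal P_k^0$ consists of the polynomials $p$ of degree at most $k$ with $p(0)=1$, and $\log^+t=\max\{\log t,0\}$.

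## 2. Residual bounds for perturbed matrices

Let $A\in\mathbb C^{n\times n}$ be nonsingular, let $b\neq0$, and suppose that

$$B=A+E,\qquad \|E\|\le\varepsilon,\qquad 0<\varepsilon<\delta_{\max}:=1/\|A^{-1}\|.$$

Starting from zero in exact arithmetic, GMRES produces residuals $r_k=p_k(A)b$ for the matrix $A$ and $\rho_k$ for the matrix $B$. Thus $\|\rho_k\|=\min_{p\in\mathcal P_k^0}\|p(B)b\|$.

Let $\sigma_\delta(A)=\{z:s_n(zI-A)<\delta\}$, and let $L_\delta$ be the length of its boundary. The bounds of [17] state that, for $\delta>\varepsilon$,

$$\|\rho_k\|\le\|r_k\|+\frac{\varepsilon}{\delta-\varepsilon}\,\frac{L_\delta}{2\pi\delta}\,\sup_{\sigma_\delta(A)}|p_k|\;\|b\|,\tag{2.1}$$

$$\|\rho_k\|\le\frac{\delta}{\delta-\varepsilon}\,\frac{L_\delta}{2\pi\delta}\,\min_{p\in\mathcal P_k^0}\,\sup_{\sigma_\delta(A)}|p|\;\|b\|.\tag{2.2}$$

### 2.1. Pseudospectra with multiplicity

The set $\sigma_\delta(A)$ involves only the smallest singular value of $zI-A$. To bring in the others, define

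$$V_\delta(z)=\sum_{j=1}^n\log\max\{s_j(zI-A),\delta\}=\max_{0\le l\le n}\log\Big(\delta^{n-l}\,\|\wedge^l(zI-A)\|\Big),$$

where $\wedge^l$ denotes the $l$th exterior power. The second expression shows that $V_\delta$ is subharmonic. It is also continuous, and it equals $\log|\det(zI-A)|$ outside $\sigma_\delta(A)$. The Riesz decomposition theorem [14] therefore gives

$$V_\delta(z)=\int\log|z-\lambda|\,d\mu_\delta(\lambda)$$

for a positive measure $\mu_\delta$ of mass $n$, supported in the closure of $\sigma_\delta(A)$. For normal $A$, this measure spreads unit mass uniformly over the circle of radius $\delta$ about each eigenvalue.

Call a compact set $K\subset\mathbb C$ *admissible* if its complement is connected and it is a nonempty finite union of continua, none of them a single point. The domain $\Omega=(\mathbb C\cup\{\infty\})\setminus K$ is then regular for the Dirichlet problem. For $w\in\Omega$, let $g(\cdot,w)\ge0$ be its Green's function with pole at $w$, extended continuously by zero to $K$. Let $\omega_w$ be harmonic measure at $w$, a probability measure on $\partial K$ without atoms. We use the standard representations [14, Chap. 4], [16, sect. II.4]

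$$g(\lambda,w)=\int\log|z-\lambda|\,d\omega_w(z)-\log|w-\lambda|+g(w,\infty)\qquad(w\ne\infty),\tag{2.3}$$

$$g(\lambda,\infty)=\int\log|z-\lambda|\,d\omega_\infty(z)-\log\operatorname{cap}K,\tag{2.4}$$

which hold for all $\lambda\in\mathbb C$ other than the pole. Put

$$N_w(X)=\sum_{\lambda\in\sigma(X)}g(\lambda,w),\qquad T_w=T_w(K,\delta)=\int g(\lambda,w)\,d\mu_\delta(\lambda).$$

The number $T_w$ will be the cost of omitting the part of $\sigma_\delta(A)$ that lies outside $K$. It vanishes when $\sigma_\delta(A)\subset K$.

We need $T_w$ only for $w=\infty$ and $w=0$. Whenever we use $T_0$, we assume that $0\notin K$ and $\delta<\delta_{\max}$, so that $V_\delta(0)=\log|\det A|$. Set

$$c_\infty(X)=n\log\operatorname{cap}K,\qquad c_0(X)=\log|\det X|-n\,g(0,\infty).$$

Summing and integrating (2.3) and (2.4) gives, for $w\in\{0,\infty\}$,

$$N_w(X)=\int\log|\det(zI-X)|\,d\omega_w(z)-c_w(X),\qquad T_w=\int V_\delta\,d\omega_w-c_w(A).\tag{2.5}$$

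Hence $T_w$ can be evaluated from singular values along $\partial K$, without finding $\mu_\delta$.

### 2.2. Eigenvalues and resolvents

Inside $\sigma_\varepsilon(A)$ the Neumann series for $(zI-B)^{-1}$ may diverge, and no pointwise resolvent bound holds for all $E$. The next lemma provides an averaged bound in its place. For $0<\eta<\delta$, write

$$\beta=\frac{\delta+\eta}{\delta-\eta}.$$

**Lemma 2.1.** *Let $K$ be admissible. Let $w=\infty$, or let $w=0$ with $0\notin K$ and $\delta<\delta_{\max}$. If $X=A+F$ and $x,y\in\mathbb C^n$ satisfy $\|F\|+\|x\|\|y\|\le\eta<\delta$, then $u(z)=y^*(zI-X)^{-1}x$ satisfies*

$$N_w(X)+\int\log^+|u|\,d\omega_w\le\beta\,T_w.$$

*Proof.* We first show that

$$N_w(A+F)\le\beta\,T_w\qquad\text{whenever }\|F\|\le\eta.\tag{2.6}$$

Put $t=\delta/\eta>1$ and $\varphi(\zeta)=N_w(A+\zeta F)$ for $|\zeta|\le t$. The function $c_w(A+\zeta F)$ is harmonic near this disk: it is constant if $w=\infty$, and $A+\zeta F$ is nonsingular if $w=0$. By (2.5), the continuous nonnegative function $\varphi$ is subharmonic. The Poisson kernel of the disk at $\zeta=1$ is at most $(t+1)/(t-1)=\beta$, so

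$$\varphi(1)\le\beta\,\operatorname*{mean}_{|\zeta|=t}\varphi(\zeta).\tag{2.7}$$

Fix $z\notin\sigma(A)$, and let $\theta_1,\dots,\theta_n$ be the eigenvalues of $(zI-A)^{-1}F$ in order of decreasing modulus. For each $l$, the product $\theta_1\cdots\theta_l$ is an eigenvalue of the $l$th exterior power of this matrix. Hence $|\theta_1\cdots\theta_l|\le\eta^l\|\wedge^l(zI-A)^{-1}\|$. Jensen's formula now gives

$$\begin{aligned}\operatorname*{mean}_{|\zeta|=t}\log|\det(zI-A-\zeta F)|&=\log|\det(zI-A)|+\sum_j\log^+(t|\theta_j|)\\&\le\log|\det(zI-A)|+\sum_j\log^+\frac{\delta}{s_j(zI-A)}=V_\delta(z).\end{aligned}$$

Integrate with respect to $\omega_w$. The integrals may be interchanged because the integrand is bounded above. Since the mean of $c_w(A+\zeta F)$ is $c_w(A)$, (2.5) shows that the mean in (2.7) is at most $T_w$. This proves (2.6).

The second step is a version of Cartan's identity from value distribution theory. For $|\zeta|=1$, apply (2.6) to the perturbation $F+\zeta xy^*$, and note that

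$$\det(zI-X-\zeta xy^*)=\det(zI-X)\,(1-\zeta u(z)).$$

On the unit circle, the mean of $\log|1-\zeta u(z)|$ is $\log^+|u(z)|$, and the mean of $c_w(X+\zeta xy^*)$ is $c_w(X)$. By (2.5), the mean of $N_w(X+\zeta xy^*)$ is therefore $N_w(X)+\int\log^+|u|\,d\omega_w$. ∎

To pass from averages to point values, suppose that $u(z)=O(z^{-l})$ as $z\to\infty$. Then $u(z)\det(zI-X)$ is a polynomial of degree at most $n-l$. Apply (2.3) to each linear factor of this polynomial and of $\det(zI-X)$. The Green's functions of the numerator's zeros enter with a negative sign, and dropping them gives the Poisson–Jensen inequality

$$\log|u(w)|\le\int\log^+|u|\,d\omega_w+N_w(X)-l\,g(w,\infty)\tag{2.8}$$

for every finite $w\in\Omega\setminus\sigma(X)$.

### 2.3. Contours that omit part of the pseudospectrum

Let $\Gamma$ be a finite union of rectifiable Jordan curves whose interiors are disjoint and together cover $K$. Let $L_\Gamma$ be its length, and let $g_->0$ and $g_+$ be the minimum and maximum of $g(\cdot,\infty)$ on $\Gamma$. By the minimum principle, $g(\cdot,\infty)\ge g_-$ outside $\Gamma$ as well.

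The set $\Omega'=\{z\in\Omega:g(z,\infty)>g_-/2\}$ is a domain containing $\Gamma$ and $\infty$. Harnack's inequality provides a constant $H=H(K,\Gamma)$ such that $f\le Hf(\infty)$ on $\Gamma$ for every nonnegative harmonic function $f$ on $\Omega'$. For connected $K$, conformal mapping shows that $H=\coth(g_-/4)$ suffices. Finally, set

$$M=e^{g_+}\left(1+\frac{\max\{\|A\|,\ \max_{z\in K}|z|\}}{\delta_{\max}-\varepsilon}\right).$$

Take $\varepsilon<\eta<\delta$ and $X\in\{A,B\}$, and put $\tau_A=\eta$ and $\tau_B=\eta-\varepsilon$. Every eigenvalue of $X$ has modulus at least $\delta_{\max}-\varepsilon$. Define

$$q_X(z)=\prod_{\lambda\in\sigma(X)\cap\Omega'}(1-z/\lambda).$$

By (2.6), its degree $m_X$ is at most $2\beta T_\infty/g_-$.

For unit vectors $x$ and $y$, let $u(z)=\tau_X\,y^*(zI-X)^{-1}x$. The function

$$f(w)=\int\log^+|u|\,d\omega_w+\sum_{\lambda\in\sigma(X)\setminus\Omega'}g(\lambda,w)$$

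is nonnegative and harmonic on $\Omega'$, and $f(\infty)\le\beta T_\infty$ by Lemma 2.1. For each of the remaining eigenvalues $\lambda$, and for $w\in\Gamma\setminus\sigma(X)$, (2.3) gives

$$\log|1-w/\lambda|+g(\lambda,w)=\int\log|1-z/\lambda|\,d\omega_w(z)+g(w,\infty)\le\log M.$$

Thus (2.8) with $l=0$ yields $\log|q_X(w)u(w)|\le H\beta T_\infty+m_X\log M$. Maximizing over $x$ and $y$, we obtain

$$\|q_X(w)(wI-X)^{-1}\|\le\tau_X^{-1}M^{m_X}e^{H\beta T_\infty}.\tag{2.9}$$

The rational function $q_X(w)(wI-X)^{-1}$ has no finite pole on or outside $\Gamma$, so (2.9) extends by continuity to all of $\Gamma$.

Now let $p\in\mathcal P_k^0$ and $\phi=p\,q_Aq_B$. Write $\phi(B)-\phi(A)$ as a Cauchy integral over a large circle and use the second resolvent identity. The contour can then be moved to $\Gamma$, giving

$$\phi(B)-\phi(A)=\frac1{2\pi i}\int_\Gamma p(z)\,\big[q_B(z)(zI-B)^{-1}\big]\,E\,\big[q_A(z)(zI-A)^{-1}\big]\,dz.$$

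Bound both brackets by (2.9). Each factor $I-A/\lambda$ has norm at most $M$, so $\|\phi(A)b\|\le M^{m_A+m_B}\|p(A)b\|$. Since $\phi\in\mathcal P^0_{k+m_A+m_B}$, the optimality of GMRES proves the following theorem.

**Theorem 2.2.** *Suppose that $\|E\|\le\varepsilon<\delta_{\max}$ and $\varepsilon<\eta<\delta$. Let $K$ be any admissible set, let $\Gamma$, $g_-$, $H$, and $M$ be as above, and put $T_\infty=T_\infty(K,\delta)$ and $m=\lfloor4\beta T_\infty/g_-\rfloor$. Then for every $k\ge0$ and $p\in\mathcal P_k^0$,*

$$\|\rho_{k+m}\|\le M^m\left(\|p(A)b\|+e^{2H\beta T_\infty}\,\frac{\varepsilon}{\eta-\varepsilon}\,\frac{L_\Gamma}{2\pi\eta}\,\max_\Gamma|p|\;\|b\|\right).\tag{2.10}$$

*In particular, one may take $p=p_k$, for which $\|p(A)b\|=\|r_k\|$.*

To recover the earlier bounds at a level $\delta_0>\varepsilon$, choose $\varepsilon<\eta<\delta<\delta_0$. Let $K$ be the closure of $\sigma_\delta(A)$ with its holes filled, and let $\Gamma$ consist of the outer boundary curves of $\sigma_{\delta_0}(A)$. Then $T_\infty=m=0$. Letting $\eta\uparrow\delta_0$ with $p=p_k$ gives (2.1). If instead we estimate $\|p(A)b\|$ by Trefethen's Cauchy integral bound [19, sect. 26] and minimize over $p$, we get (2.2).

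A more explicit estimate is available when no comparison with $r_k$ is needed. Suppose that $\rho_k\ne0$, and put

$$y=\frac{\rho_k}{\|\rho_k\|},\qquad x=(\eta-\varepsilon)\frac{Bb}{\|Bb\|},\qquad u(z)=y^*(zI-B)^{-1}x.$$

The least squares property of GMRES gives $y^*B^jb=0$ for $1\le j\le k$, and $y^*b=\|\rho_k\|$. Consequently,

$$u(z)=O(z^{-k-1})\ \text{ as }z\to\infty,\qquad|u(0)|=(\eta-\varepsilon)\frac{\|\rho_k\|}{\|Bb\|}.$$

Apply (2.8) with $w=0$ and $l=k+1$, and then Lemma 2.1. This gives our second bound.

**Theorem 2.3.** *Suppose that $\|E\|\le\varepsilon<\eta<\delta<\delta_{\max}$. For every admissible $K$ with $0\notin K$ and every $k\ge0$,*

$$\|\rho_k\|\le\frac{\|(A+E)b\|}{\eta-\varepsilon}\,\exp\left(\frac{\delta+\eta}{\delta-\eta}\int g(\lambda,0)\,d\mu_\delta(\lambda)-(k+1)\,g(0,\infty)\right).\tag{2.11}$$

Shrinking $K$ improves the rate $g(0,\infty)$ and increases the integral. The best choice of $K$ may therefore change with $k$, which allows (2.11) to describe superlinear convergence for a fixed $\varepsilon$.

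## 3. Two illustrative examples

We first compare (2.1) with Theorem 2.2. Let $A$ be Hermitian, with a simple eigenvalue at $-2$ and all other eigenvalues in $[2,3]$. Let $b$ be orthogonal to the eigenvector for $-2$, and let $\varepsilon\le1/16$. For $k\ge1$ with $r_{k-1}\ne0$, the polynomial $p_k$ has $k$ roots in $[2,3]$. Evaluating it at $-2-\delta$ and using $L_\delta\ge2\pi\delta$, we find that the last term of (2.1) is at least

$$(\varepsilon/5)\,(5/3)^k\,\|b\|$$

for every $\delta>\varepsilon$.

In Theorem 2.2, take $\eta=1/8$, $\delta=1/4$, $K=\{|z-5/2|\le3/4\}$, and $\Gamma=\{|z-5/2|=1\}$. Only the outlier contributes to $T_\infty$, and $|p_k|\le(3/4)^k$ on $\Gamma$. Hence there are absolute constants $m$ and $C$ such that

$$\|\rho_{k+m}\|\le C\big(\|r_k\|+\varepsilon\,(3/4)^k\,\|b\|\big).$$

At the cost of a fixed delay and a constant factor, the exponentially growing term becomes an exponentially decaying one.

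For the second example, let $\ell$ be a large integer, let $\varepsilon=1$, and let $A$ be diagonal with eigenvalues

$$12e^{2\pi ij/40}\quad(j=0,\dots,39)\qquad\text{and}\qquad13,14,\dots,\ell.$$

Since $24\sin(\pi/80)<1$, the circle $|z|=12$ lies in $\sigma_1(A)$. By the maximum principle, the polynomial factors in (2.1) and (2.2) are at least one for every $k$.

In fact, no bound that uses only the pseudospectra and numerical range of $A$ can predict convergence here for all $E$ and $b$. Repeating the first forty eigenvalues $J$ times changes none of these sets. A diagonal perturbation of norm less than one can then spread the repeated eigenvalues evenly around the circle. If $b$ has equal entries in those coordinates and zeros elsewhere, GMRES stagnates for $40J-1$ steps.

Now apply Theorem 2.3 to the original $A$, with $\eta=2$, $\delta=6$, $\beta=2$, and $K=[a,\ell]$, where $0<a\le\ell/2$. Inversion maps $K$ to the interval $K'=[1/\ell,1/a]$, whose length $|K'|$ is at least $1/(2a)$. The formula for the Green's function of an interval gives

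$$1+\tfrac12g(z,0)^2\le\cosh g(z,0)=\frac{|1/z-1/\ell|+|1/z-1/a|}{|K'|}\le1+4a\operatorname{dist}(1/z,K').$$

On the circle $|z-\lambda|=6$ about an eigenvalue $\lambda$, we have $|z|\ge|\lambda|/2$. There $\operatorname{dist}(1/z,K')\le3/|\lambda|$, and this improves to $12/\lambda^2$ if $\lambda\in K$. Summing over the eigenvalues,

$$T_0\le40\sqrt{2a}+\sum_{13\le j<a}\sqrt{\frac{24a}{j}}+\sum_{j=13}^{\ell}\frac{\sqrt{96a}}{j}\le10a+10\sqrt a\,(4+\log\ell).$$

Moreover,

$$g(0,\infty)=\log\frac{\sqrt\ell+\sqrt a}{\sqrt\ell-\sqrt a}\ge2\sqrt{a/\ell}.$$

If $k\ge20\sqrt\ell\,(4+\log\ell)$, the exponent in (2.11) is therefore at most $20a-k\sqrt{a/\ell}$. Choosing $a=k^2/(1600\ell)$ gives

$$\frac{\|\rho_k\|}{\|b\|}\le(\ell+1)\exp\left(-\frac{k^2}{80\ell}\right),\qquad20\sqrt\ell\,(4+\log\ell)\le k\le\ell.\tag{3.1}$$

This holds for every $b$ and every $E$ with $\|E\|\le1$, whether or not $A+E$ is normal.

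The gain persists if the forty eigenvalues on the circle are deleted. Then (3.1) remains valid, while Chebyshev's bound on $[13,\ell]$ shows that the polynomial factors in (2.1) and (2.2) are at least $\exp(-O(k/\sqrt\ell))$. At $k=\lfloor\ell/2\rfloor$ this is $\exp(-O(\sqrt\ell))$, whereas (3.1) is exponentially small in $\ell$.

## 4. Worst-case perturbations

How closely does $\mu_\delta$ describe what a perturbation can actually do? For fixed $A$ and $b$, define

$$W_k(\varepsilon)=\sup\big\{\|\rho_k\|/\|b\|:E\in\mathbb C^{n\times n},\ \|E\|\le\varepsilon\big\}.$$

For $\delta<\delta_{\max}$, define

$$\Lambda_k(\delta)=\min\Big\{1,\ \inf_K\exp\big(T_0(K,\delta)-k\,g(0,\infty)\big)\Big\},$$

where $K$ ranges over the admissible sets that omit the origin.

Suppose that $k\ge1$ and $(4k+2)\varepsilon<\delta_{\max}$. In Theorem 2.3, take $\eta=2\varepsilon$ and $\delta=(4k+2)\varepsilon$. Then $\beta=(k+1)/k$, and the exponent equals $\beta\,(T_0-k\,g(0,\infty))$. Since $\beta>1$ and $W_k\le1$, we obtain

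$$W_k(\varepsilon)\le\frac{2\|A\|}{\varepsilon}\,\Lambda_k\big((4k+2)\varepsilon\big).\tag{4.1}$$

A lower bound of the same form requires two lemmas. The first turns $\Lambda_{k+1}$ into a polynomial. We write $d^2z$ for area measure.

**Lemma 4.1.** *Let $0\le k\le n-2$ and $0<\delta<\delta_{\max}$. There is a polynomial $Q$ of degree at most $d=n-k-1$ such that*

$$|Q(0)|\ge\Lambda_{k+1}(\delta)\,|\det A|,\qquad\int_{\mathbb C}\frac{|Q|^2e^{-2V_\delta}}{(1+|z|^2)^2}\,d^2z\le C_0,$$

*where $C_0$ is an absolute constant.*

*Proof.* The function $V_\delta$ is continuous, and $V_\delta(z)-d\log|z|\to\infty$ as $z\to\infty$. The weighted equilibrium theorem [16, Thm. I.1.3] therefore provides a positive measure $\nu$ of mass $d$ with compact support $S$, and a constant $\gamma$, such that

$$v(z)=\gamma+\int\log|z-\lambda|\,d\nu(\lambda)$$

satisfies $v\le V_\delta$ quasi-everywhere and $v\ge V_\delta$ on $S$. The submean inequality on small disks extends the first inequality to all of $\mathbb C$. Thus $v=V_\delta$ on $S$. A potential whose restriction to its support is continuous is continuous everywhere [14, sect. 3.1], so $v$ is continuous.

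Let $K_0$ be $S$ with its holes filled. In each hole, $V_\delta-v$ is nonnegative and subharmonic with zero boundary values. Hence $v=V_\delta$ on $K_0$. We claim that

$$e^{v(0)}\ge\Lambda_{k+1}(\delta)\,|\det A|.\tag{4.2}$$

If $0\in K_0$, this follows from $\Lambda_{k+1}\le1$. Otherwise, cover $K_0$ by finitely many closed disks of radius $t$ centered in $K_0$, and fill the holes of their union to get an admissible set $K$. For small $t$ we have $0\notin K$, because some path from $0$ to $\infty$ avoids $K_0$. Integrating (2.3) against $\nu$, which is supported in $K$, gives

$$0=\int v\,d\omega_0-v(0)+d\,g(0,\infty).$$

Together with (2.5), this yields

$$T_0-(k+1)\,g(0,\infty)=\int(V_\delta-v)\,d\omega_0+v(0)-\log|\det A|.$$

The integral tends to zero with $t$, since $\partial K$ lies within distance $t$ of $K_0$. This proves (4.2).

We now use the Ohsawa–Takegoshi theorem [13] in one variable. It states that for every subharmonic $v$ on $\mathbb C$ with $v(0)$ finite, there is an entire function $Q$ with

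$$Q(0)=e^{v(0)},\qquad\int_{\mathbb C}|Q|^2e^{-2v}(1+|z|^2)^{-2}\,d^2z\le C_0,$$

where $C_0$ is absolute. Here $v(z)=d\log|z|+O(1)$ at infinity, so $|Q|^2|z|^{-2d-4}$ is integrable there. Orthogonality of the monomials on circles forces $Q$ to be a polynomial of degree at most $d$. The lemma follows from (4.2) and $v\le V_\delta$. ∎

The second lemma relates $V_\delta$ to the eigenvalues of a random perturbation. Comparing Gaussian perturbations with regularized determinants is an idea of Śniady [18], and the change of variables below is the one used for eigenpairs in [1, 9]. Let $G$ be an $n\times n$ matrix of independent standard complex Gaussians, so that $\mathbb E|G_{ij}|^2=1$.

**Lemma 4.2.** *Let $X=A+\delta G$ and $\chi(z)=\det(zI-X)$. For every Borel function $f\ge0$,*

$$\mathbb E\sum_{\lambda\in\sigma(X)}\frac{f(\lambda)}{|\chi'(\lambda)|^2}\le\frac{en}{\pi}\int_{\mathbb C}f\,e^{-2V_\delta}\,d^2z.$$

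*Proof.* Almost surely the eigenvalues of $X$ are simple, and each has an eigenvector of the form $\psi=(1,\xi_2,\dots,\xi_n)^T$. Condition on the last $n-1$ columns of $X$. The equation $X\psi=\lambda\psi$ says that the first column equals

$$\Phi(\lambda,\xi)=\lambda\psi-\sum_{j\ge2}\xi_jXe_j.$$

The holomorphic map $\Phi:\mathbb C^n\to\mathbb C^n$ has Jacobian determinant

$$\det[\psi,(\lambda I-X)e_2,\dots,(\lambda I-X)e_n].$$

At an eigenpair this equals $\chi'(\lambda)$, because replacing the first column of $zI-X$ by $(zI-X)\psi=(z-\lambda)\psi$ leaves its determinant unchanged. The real Jacobian there is $|\chi'(\lambda)|^2$.

Let $h$ be the density of the first column. By the area formula, the conditional expectation of the sum in the lemma is at most $\iint f(\lambda)\,h(\Phi(\lambda,\xi))\,d\xi\,d^2\lambda$. The average of $h(\Phi(\lambda,\xi))$ over the other columns is the density at zero of the Gaussian vector $(X-\lambda I)\psi$, namely

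$$(\pi\delta^2\|\psi\|^2)^{-n}\exp\big(-\|Z\psi\|^2/\|\psi\|^2\big),\qquad Z=(A-\lambda I)/\delta.$$

The measure $\|\psi\|^{-2n}d\xi$ is the unitarily invariant volume on projective space, with total mass $\pi^{n-1}/(n-1)!$. The integral over $\xi$ is thus

$$\frac{1}{\pi\delta^{2n}(n-1)!}\ \operatorname*{mean}_{\|x\|=1}e^{-\|Zx\|^2}.$$

The integrand is nonincreasing along rays, so its mean over the sphere is at most its mean over the unit ball. The latter is at most

$$\frac{n!}{\pi^n}\int_{\mathbb C^n}e^{1-\|x\|^2-\|Zx\|^2}\,dx=\frac{e\,n!}{\det(I+Z^*Z)}.$$

Finally, $\delta^{2n}\det(I+Z^*Z)=\prod_j\big(s_j(\lambda I-A)^2+\delta^2\big)\ge e^{2V_\delta(\lambda)}$. ∎

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Let $A$ be nonsingular with $\kappa=\|A\|\|A^{-1}\|$, let $b\ne0$, and let $0<\varepsilon<\delta_{\max}$ and $0\le k\le n-2$. Then*

$$W_k(\varepsilon)\ge\frac{c}{n^{3/2}\kappa}\,\frac{\varepsilon}{\|A\|}\;\Lambda_{k+1}\Big(\frac{\varepsilon}{24\sqrt n}\Big).\tag{4.3}$$

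*Proof.* By scaling, assume that $\|A\|=\|b\|=1$, so that $\delta_{\max}=1/\kappa$. Put $\delta=\varepsilon/(24\sqrt n)$, take $Q$ from Lemma 4.1, and let $X=A+\delta G$. The letter $C$ denotes absolute constants that may change from line to line.

We begin by choosing $G$. A real standard Gaussian $n\times n$ matrix has expected norm at most $2\sqrt n$ [7], so $\mathbb E\|G\|\le3\sqrt n$. To estimate $\det X$, use unitary invariance to replace $A$ by the diagonal matrix of its singular values, and expand in principal minors of $G$. These minors are orthogonal, and one of order $l$ has second moment $l!$. Hence

$$\frac{\mathbb E|\det X|^2}{|\det A|^2}=\sum_{J\subset\{1,\dots,n\}}|J|!\prod_{j\in J}\frac{\delta^2}{s_j(A)^2}\le\sum_{l\ge0}(n\delta^2\kappa^2)^l\le2.$$

Apply Lemma 4.2 with $f=|Q|^2(1+|z|^2)^{-2}$, and use Markov's inequality three times, each with failure probability at most $1/4$. We find a matrix $X$ with simple eigenvalues $\lambda_1,\dots,\lambda_n$ such that

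$$\|X-A\|\le\frac\varepsilon2,\qquad|\chi(0)|\le\sqrt8\,|\det A|,\qquad\sum_j\frac{|Q(\lambda_j)|^2}{|\chi'(\lambda_j)|^2(1+|\lambda_j|^2)^2}\le Cn.$$

Set $\alpha_j=Q(\lambda_j)/(\lambda_j\chi'(\lambda_j))$. Since $1/(2\kappa)\le|\lambda_j|\le3/2$, the Cauchy–Schwarz inequality gives $\sum_j|\alpha_j|\le Cn\kappa$.

For $p\in\mathcal P_k^0$, the rational function $p(z)Q(z)/(z\chi(z))$ is $O(z^{-2})$ at infinity, so its residues sum to zero. Therefore

$$\frac{\Lambda_{k+1}(\delta)}{\sqrt8}\le\left|\frac{Q(0)}{\chi(0)}\right|\le\sum_j|\alpha_j|\,|p(\lambda_j)|.\tag{4.4}$$

Next we find a vector near $b$ with adequate components along the unit left eigenvectors $y_j$ of $X$. Put $\theta=\varepsilon/8$. Form $b'$ by adding to $b$ a vector of independent centered complex Gaussians of variance $t^2=\theta^2/(4n)$. Then $\|b'-b\|\le\theta$ with probability at least $3/4$. The density of $y_j^*b'$ is at most $1/(\pi t^2)$, which implies that $\mathbb E|y_j^*b'|^{-1}\le2/t$. By Markov's inequality, we can fix $b'$ so that

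$$\|b'-b\|\le\theta,\qquad\sum_j\frac{|\alpha_j|}{|y_j^*b'|}\le\frac4t\sum_j|\alpha_j|\le\frac{Cn^{3/2}\kappa}{\varepsilon}.$$

Let $b''=b'/\|b'\|$. Since $|p(\lambda_j)|\,|y_j^*b'|\le\|p(X)b'\|\le2\|p(X)b''\|$, (4.4) gives

$$\Lambda_{k+1}(\delta)\le\frac{Cn^{3/2}\kappa}{\varepsilon}\,\|p(X)b''\|\qquad\text{for all }p\in\mathcal P_k^0.\tag{4.5}$$

It remains to return to the given right-hand side. Take a two-dimensional subspace containing $b$ and $b''$. Let $U$ act on this subspace as the special unitary map that sends $b$ to $b''$, and as the identity on its orthogonal complement. Then $\|U-I\|=\|b''-b\|\le2\theta$. The perturbation $E=U^*XU-A$ satisfies

$$\|E\|\le\|X-A\|+2\|U-I\|\le\varepsilon,$$

and $\|p(A+E)b\|=\|p(X)b''\|$ for every $p$. Minimizing over $p$ in (4.5) proves (4.3). ∎

When $1\le k\le n-2$ and $(4k+2)\varepsilon<\delta_{\max}$, the estimates (4.1) and (4.3) enclose $W_k(\varepsilon)$ between two values of the same function $\Lambda$, up to factors polynomial in $n$ and $\|A\|/\varepsilon$. (Note that $\kappa<\|A\|/\varepsilon$.) The two values differ by one in the iteration index and by a factor $O(k\sqrt n)$ in the pseudospectral level.

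## 5. Conclusions

Counting pseudoeigenvalues with multiplicity extends the perturbation bounds of [17] to contours that omit part of the pseudospectrum. The resulting bounds can discount outliers, describe superlinear convergence, and remain informative when the pseudospectrum encloses the origin. Within the tolerances of section 4, the same measure describes the worst perturbed convergence of every linear system.

Two questions remain open. The upper bounds have no explicit dependence on $n$, and we do not know whether the factor $\sqrt n$ in the level of (4.3) can be replaced by a function of $k$ alone. The lower bound also uses unrestricted complex perturbations, so real or otherwise structured perturbations may admit smaller bounds.
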